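# Stationary Points of Optimized Certainty Equivalent Risk Using Samples: Rates Free of Dimension and Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to find an $\epsilon$-stationary point of the Optimized Certainty Equivalent (OCE) risk of a smooth loss. Stationarity is meant literally: the population subdifferential at the returned point must contain a vector of norm at most $\epsilon$. Existing guarantees grow with the dimension, concern only a Moreau envelope, or deteriorate with the curvature of the utility, which is infinite for Conditional Value-at-Risk (CVaR). We remove all three restrictions. Under a variance bound on the marginal utility, $O(\epsilon^{-4})$ samples suffice for non-convex losses and $\tilde O(\epsilon^{-3})$ for convex losses, for every utility and in every dimension. The losses may be unbounded and may have atoms. We obtain the same rates for stochastic convex-composite objectives. For utility-based shortfall risk, we show that no finite sample suffices, even in one dimension.

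## 1 Introduction

OCE risk (Ben-Tal and Teboulle 2007) includes entropic risk, monotone mean-variance risk and CVaR. For a non-convex loss, the usual aim of risk minimization is a stationary point. Stationarity also matters in convex problems, where it expresses the balance of marginal risks in a portfolio or the coverage of a prediction set.

Gupte, Prashanth and Bhat (2026) showed that the OCE gradient at a fixed point can be estimated with an error that involves the utility only through the variance of the marginal utility. They also stated a stationarity rate of the same kind, with no dependence on curvature or dimension. That statement rests on OCE inheriting the smoothness constant of the loss. It does not, and the rate fails for their algorithm (Proposition 1).

This leaves the question of whether any algorithm has such a rate. There are reasons for doubt. Near a kink of the risk, the output may have to lie exactly on the kink. Empirical subdifferentials need not converge uniformly (Tian and Royset 2025). For general nonsmooth problems, some dependence on the dimension is unavoidable (Areces, Duchi and Sommers 2026b). We show that for OCE the answer is nevertheless yes.

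**Table 1.** Stationarity guarantees from samples.

| Reference | Holds at the returned point | Non-convex | Kinks allowed | Dimension-free |
|---|---|---|---|---|
| Foster et al. 2019 | ✓ | ✗ | ✗ | ✓ |
| Jin et al. 2021 | ✓ | ✓ | ✗ | ✓ |
| Davis and Drusvyatskiy 2019 | ✗ | ✓ | ✓ | ✓ |
| Areces et al. 2026a,b | ✓ | ✗ | ✓ | ✗ |
| This paper | ✓ | ✓ | ✓ | ✓ |

**Our contributions.** The central result is a rounding theorem (Theorem 5). From a point close to an approximately stationary point, it produces one that is itself approximately stationary, using $\tilde O(\epsilon^{-3})$ samples. Combined with a localization scheme, it gives the rates in the abstract (Theorem 6). In the non-convex case, the leading term is what stochastic gradient descent would cost if OCE were as smooth as the loss.

As a secondary contribution, we prove the same result for convex-composite objectives (Theorem 7), with an application to uncertainty quantification. We also show that it fails for utility-based shortfall risk (UBSR) (Proposition 2).

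**Related work.** The closest work is by Areces, Duchi and Sommers. They proved consistency for this notion of stationarity in convex problems (2026a), and then used random linear tilts of the empirical objective (2026b). We use random tilts too. The new ingredients are a reduction to a subspace whose dimension does not depend on the number of parameters, and a stability bound that covers non-convex losses and risk weights with only two moments.

Foster et al. (2019) obtained $\tilde O(\epsilon^{-2})$ samples for convex objectives, with logarithmic dependence on smoothness. Jin et al. (2021) obtained $O(\epsilon^{-4})$ for non-convex OCE-type objectives with smooth utilities, and treated CVaR through a smoothed surrogate. Davis and Drusvyatskiy (2019) obtained $O(\epsilon^{-4})$ for the Moreau envelope of a weakly convex objective.

Several of our tools are borrowed:

- The density formula for a tilted minimizer comes from private objective perturbation (Chaudhuri et al. 2011; Kifer et al. 2012).
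- Generalization through total variation stability is as in Bassily et al. (2016).
- Localization follows Allen-Zhu (2018), Foster et al. (2019), and Davis and Grimmer (2019).
- Lemma 3 is a Nyström-type bound (cf. Rudi et al. 2015).
- The constant-sign argument in Lemma 1(b) appears in Gupte et al. (2026), and a relative of it in Levy et al. (2020).

**Preliminaries.** We write $\|\cdot\|$ for the Euclidean and operator norms, $x^\pm=\max\{\pm x,0\}$, and $u^*$ for the convex conjugate of $u$. The letters $C$ and $C_0$ denote absolute constants, and $C$ may change from line to line. If $R+\frac L2\|\cdot\|^2$ is convex, we set
$$\partial R(\theta)=\partial\big(R+\tfrac L2\|\cdot\|^2\big)(\theta)-L\theta,\qquad \operatorname{st}(\theta)=\operatorname{dist}(0,\partial R(\theta)).$$
Where $R$ is differentiable, $\operatorname{st}(\theta)=\|\nabla R(\theta)\|$. We count i.i.d. samples, and an algorithm may evaluate the loss of a drawn sample anywhere.

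## 2 OCE Risk for Unbounded Losses

Let $u:\mathbb R\to\mathbb R$ be convex and nondecreasing. For $\theta\in\mathbb R^d$, the OCE risk of the loss $F(\theta,\xi)$ is
$$R(\theta)=\inf_{t\in\mathbb R}\big\{t+\mathbb E\,u(F(\theta,\xi)-t)\big\}.$$

**Assumption 1.** For every $\xi$, the gradient $\nabla F(\cdot,\xi)$ is $L$-Lipschitz and has norm at most $M$.

**Assumption 2.** For every $\theta$, the variable $u(F(\theta,\xi)-t)$ is integrable for all $t$. Moreover, there are $t^*$ and $W^*\in\partial u(F(\theta,\xi)-t^*)$ with $\mathbb EW^*=1$ and $\mathbb E(W^*)^2\le S^2$.

For differentiable $u$, this is the variance assumption of Gupte et al., with $S^2=1+\sigma_1^2$. For CVaR, where $u(x)=x^+/\alpha$, it holds for every integrable loss with $S^2=1/\alpha$.

**Proposition 1.** There is a family of one-dimensional entropic risk problems with $M=L=1$, $S^2=2$ and a minimizer in $(0,1)$, over which $R''$ is unbounded. For every $n$, the OCE-SG iterates of Gupte et al., started at $0$ with steps $j^{-1/2}$, satisfy $\sup\mathbb E\min_{j\le n}|R'(\theta_j)|^2=1$, where the supremum is over the family.

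Thus their Lemma 4 and the non-convex case of their Theorem 7 do not hold with the stated constants.

**Smoothing and clipping.** Fix $0<\epsilon\le M/6$ and put
$$m=S^2M^2/\epsilon^2 .$$
Rescaling $\theta$ preserves the bounds of Theorem 6, so **we take $M=1$ in all lemmas, algorithms and proofs**. Put $K=S^2/\epsilon$. For $\gamma\ge0$, define
$$u_\gamma(y)=\sup_{w}\{wy-u^*(w)-\tfrac\gamma2w^2\},\qquad h_\gamma(y)=\sup_{w\le K}\{wy-u^*(w)-\tfrac\gamma2w^2\}.$$
For $\gamma>0$ these are the Moreau envelopes of $u$ and $h_0$. Their derivatives are nonnegative and $1/\gamma$-Lipschitz, and $h_\gamma'=\min\{u_\gamma',K\}$. Let $R_\gamma$ be the OCE risk for $u_\gamma$.

**Lemma 1.** Fix $\theta$ and $\gamma>0$, and let $X=F(\theta,\xi)$.

(a) There is $t_\gamma$ such that $W_\gamma=u_\gamma'(X-t_\gamma)$ satisfies $\mathbb EW_\gamma=1$ and $\mathbb EW_\gamma^2\le S^2$. Also $R-\gamma S^2/2\le R_\gamma\le R$.

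(b) For any $t$, let $W=h_\gamma'(X-t)$ and $\mu=\mathbb EW$. Then
$$\mathbb E|W-W_\gamma|\le|\mu-1|+\epsilon/2,\qquad \mathbb EW^2\le\tfrac32S^2+2K(\mu-1)^+ .$$

(c) Let $q$ be deterministic and differentiable, with $f=F+q$ convex in $\theta$. Then $R+q$ and $R_\gamma+q$ are convex, and $\mathbb E[W_\gamma\nabla f(\theta,\xi)]\in\partial(R_\gamma+q)(\theta)$.

Part (c) with $q=\frac L2\|\cdot\|^2$ shows that $\operatorname{st}$ is well defined.

## 3 Threshold and Subspace Estimation

The optimal threshold cannot be located accurately without further assumptions. By Lemma 1(b), it is enough to find a threshold whose weights have mean close to one.

**Lemma 2.** Let $\mu(t)=\mathbb Eh_\gamma'(X-t)$, and let $\hat\mu(t)$ be its sample average over $N\ge m$ samples. Let $\hat t$ depend on these samples. If $\hat\mu(\hat t)\le1$ a.s., then $\mathbb E(\mu(\hat t)-1)^+\le C\epsilon$. If $\hat\mu(\hat t)\ge1$ a.s., then $\mathbb E(1-\mu(\hat t))^+\le C\epsilon$.

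The next lemma shows that a few sample gradients span all the directions in which a reweighted mean can be large. Put
$$k=\lceil m\rceil\lceil\log m\rceil .$$

**Lemma 3.** Let $x$ be a random vector with $\|x\|\le1$, and let $\Sigma=\mathbb Exx^\top$. Let $P$ project onto the span of $k$ independent copies of $x$, and let $P^\perp=I-P$. Then $\rho=S\|P^\perp\Sigma P^\perp\|^{1/2}$ satisfies $\mathbb E\rho\le2\epsilon$. For fixed $P$, every $W$ with $\mathbb EW^2\le S^2$ satisfies $\|P^\perp\mathbb E[Wx]\|\le\rho$.

## 4 OCE Risk Optimization

**Minimization over a ball.** Localization uses the following subroutine.

**Lemma 4.** Let $f=F+q$ be as in Lemma 1(c), with $\|\nabla f\|\le2$ on a closed ball $\mathbb B$ of radius $r$. For $\eta\le1/6$, one can compute from $2\lceil S^2/\eta^2\rceil$ samples a point $\bar\theta\in\mathbb B$ with
$$\mathbb E(R+q)(\bar\theta)-\min_{\mathbb B}(R+q)\le C_0\eta r .$$

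**The rounding algorithm.** The input is a center, which we translate to $0$, and a radius $r$ with
$$6Lr\le (k+1)^{-1/2}. \tag{1}$$
Put $f(\theta,\xi)=F(\theta,\xi)+\frac L2\|\theta\|^2$. Define the barrier $\psi(a)=-\frac92\epsilon r\log\big(1-\frac{a^2}{9r^2}\big)$ for $|a|<3r$, and $\psi(a)=\infty$ otherwise.

> **Algorithm OCE-Tilt.**
>
> 1. Draw $\xi_1',\dots,\xi_k'$. Let $V$ be the span of the vectors $\nabla F(0,\xi_j')$. Let $t_0$ minimize $t+\frac1k\sum_jh_0(F(0,\xi_j')-t)$.
> 2. Set $\nu=1+\dim V$, $s=\epsilon/\sqrt\nu$, $Y_0=4+3\sqrt{2\log m}$ and $n=\lceil48KY_0/s\rceil$. Draw fresh samples $\xi_1,\dots,\xi_n$, and draw $b=(b_\theta,b_t)\sim\mathcal N(0,s^2I)$ on $V\times\mathbb R$.
> 3. Return the component $\hat\theta$ of the minimizer over $z=(\theta,t)\in V\times\mathbb R$ of
> $$t+\frac1n\sum_{i=1}^nh_0(f(\theta,\xi_i)-t)+\psi(\|\theta\|)+\psi\Big(\frac{t-t_0}4\Big)-\langle b,z\rangle .$$

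Step 3 clips the utility but does not smooth it, so the output can land exactly on a kink. The threshold $t$ is tilted together with $\theta$.

**Theorem 5 (Rounding).** Let Assumptions 1 and 2 and condition (1) hold. Suppose that $\operatorname{st}(\theta^\circ)\le\epsilon_0$ for some $\|\theta^\circ\|\le r$. Then OCE-Tilt uses at most $Cm\sqrt{\min\{d,m\}}\log m$ samples, and
$$\mathbb E\operatorname{st}(\hat\theta)\le6\epsilon_0+C\epsilon .$$

Our main result follows by reaching the hypothesis of Theorem 5 through repeated use of Lemma 4.

**Theorem 6.** Let Assumptions 1 and 2 hold, let $0<\epsilon\le M/6$, and let $m=S^2M^2/\epsilon^2$. There is an algorithm that, from a starting point $\theta_0$ and $N$ samples, returns $\hat\theta$ with
$$\mathbb P\big(\operatorname{dist}(0,\partial R(\hat\theta))\le\epsilon\big)\ge2/3,$$
where $N$ is bounded as follows.

***Convex case:*** If each $F(\cdot,\xi)$ is convex and $R$ has a minimizer within distance $D$ of $\theta_0$, then
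$$N\le Cm\Big[\sqrt{\min\{d,m\}}\,\log m+\log^5\!\big(m+LD/\epsilon\big)\Big].$$

***Non-convex case:*** If $R(\theta_0)-\inf R\le\Delta$, then
$$N\le Cm\Big[\frac{L\Delta}{\epsilon^2}+\sqrt{\min\{d,m\}}\,\log m+\log^5m\Big].$$

The utility enters these bounds only through $S$. The range, tails and density of the loss do not otherwise appear.

**Remark 1.** These are bounds on samples. Step 3 solves a strongly convex program in at most $k+1$ variables exactly. Some exact computation is unavoidable, since $|\theta-a|$ has only one approximately stationary point.

The next result shows that the convex bound is optimal up to logarithms in fixed dimension, and that it does not extend to UBSR.

**Proposition 2.** Take $d=M=L=D=1$ and convex losses.

(a) For CVaR at level $\alpha$ and $\epsilon\le1/8$, the guarantee of Theorem 6 requires $\Omega(1/(\alpha\epsilon^2))=\Omega(m)$ samples.

(b) Consider the coherent UBSR $\inf\{t:\mathbb E\,l(F(\theta,\xi)-t)\le0\}$ with $l(x)=2x^+-x^-$. For every algorithm that uses finitely many samples, there is an instance with affine losses on which its output has $\operatorname{st}(\hat\theta)\ge1/9$ almost surely.

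## 5 Applications

**Portfolio optimization.** Let $F(\theta,\xi)=-\langle\theta,\xi\rangle$ with $\|\xi\|\le M$, on the budget hyperplane with short sales allowed. Suppose that CVaR has a minimizer. Every $L>0$ is admissible, so Theorem 6 needs $\tilde O(\alpha^{-3/2}M^3\epsilon^{-3})$ samples for any number of assets.

**Classification and regression.** The method also covers hinge, absolute and quantile losses of smooth models.

**Theorem 7.** Let $R(\theta)=\mathbb E\,\ell(c(\theta,\xi),\xi)$ be finite. Suppose that $\ell(\cdot,\xi)$ is convex and $1$-Lipschitz on a Euclidean space of any dimension. Suppose that the Jacobian of $c(\cdot,\xi)$ has Frobenius norm at most $M$ and is $L$-Lipschitz in operator norm. Then the conclusions of Theorem 6 hold with $S=1$, where the convex case means that $\ell(c(\cdot,\xi),\xi)$ is convex.

**Uncertainty quantification.** Let $Z$ be an integrable score and let $\|\phi(X)\|\le1$. Apply Theorem 7 with $c=\langle\theta,\phi(X)\rangle$ and $\ell(y)=\alpha(y-Z)^++(1-\alpha)(Z-y)^+$, taking any $\Delta\ge\mathbb E|Z|$ and $L=\epsilon^2/\Delta$. Every subgradient of $\ell$ at $y$ is at most $\mathbf 1\{Z\le y\}-(1-\alpha)$. Hence, as noted by Areces et al. (2026a), $\operatorname{st}(\hat\theta)\le\epsilon$ implies
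$$\mathbb E\Big[\langle v,\phi(X)\rangle\big(\mathbf 1\{Z\le\langle\hat\theta,\phi(X)\rangle\}-(1-\alpha)\big)\,\Big|\,\hat\theta\Big]\ge-\epsilon\|v\|$$
for all $v$ with $\langle v,\phi\rangle\ge0$. This training-conditional coverage guarantee therefore needs only $\tilde O(\epsilon^{-3})$ samples, for any number of features and without a density.

## 6 Conclusions

Stationary points of OCE risk can be learned at rates that depend on neither the dimension nor the curvature of the utility. Two questions remain. In the convex case, the optimal dimension-free exponent of $1/\epsilon$ lies between $2$ and $3$, and we do not determine it. Our subspace reduction also does not cover inequality constraints on $\theta$.

# Supplementary Material

**Organization.** Appendix A proves the results of Section 2, and Appendix B those of Section 3. Appendix C proves Lemma 4 and the rounding theorem. Appendix D proves Theorem 6, and Appendix E proves Theorem 7 and Proposition 2.

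## A Properties of the OCE Risk

### A.1 Proof of Proposition 1

Let $\xi$ be a uniform sign, $F=\xi(\theta-a)$ and $u(x)=(e^{\beta x}-1)/\beta$. Then $R(\theta)=\beta^{-1}\log\cosh(\beta(\theta-a))$, so $R''(a)=\beta$. Also $W^*\le2$, so $S^2=2$ is valid.

Choose $a\in(0,1)$ outside the countable set $\mathcal A$ of finite sums $\sum_{i\le j}\pm i^{-1/2}$. The OCE-SG gradient estimate is $\sum_i\xi_ie^{\beta F_i}/\sum_ie^{\beta F_i}$. As $\beta\to\infty$, it tends to $1$ or $-1$ whenever its argument tends to a limit other than $a$.

By induction, for fixed samples each iterate converges to a point of $\mathcal A$. Hence $|R'(\theta_j)|=|\tanh(\beta(\theta_j-a))|\to1$, and bounded convergence finishes the proof. ∎

### A.2 Proof of Lemma 1

We use the standard property of Moreau envelopes
$$w\in\partial u(y)\Rightarrow u_\gamma'(y+\gamma w)=w,\qquad w\in\partial h_0(y)\Rightarrow h_\gamma'(y+\gamma w)=w. \tag{2}$$
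The range of $\partial u$ is an interval, and it contains $1$ because $\mathbb EW^*=1$. Hence the ranges of $\partial h_0$ and $h_\gamma'$ contain $1$. In particular, the empirical thresholds used in this paper exist.

(a) By (2), $u_\gamma'(X-t)\le W^*+|t-t^*|/\gamma$. So these variables are square integrable, and their mean is continuous in $t$ and at most $1$ at $t^*$. If $W^*=1$ a.s., take $t_\gamma=t^*-\gamma$. Otherwise $\sup u_\gamma'>1$, so the mean exceeds $1$ for very negative $t$, and again $t_\gamma$ exists.

Since $W_\gamma\in\partial u(X-t_\gamma-\gamma W_\gamma)$, monotonicity of $\partial u$ gives
$$(W_\gamma-W^*)(t^*-t_\gamma-\gamma W_\gamma)\ge0 .$$
Taking expectations yields $\mathbb EW_\gamma^2\le\mathbb EW_\gamma W^*$, so $\mathbb EW_\gamma^2\le S^2$.

Choosing $w=W^*$ in the definition of $u_\gamma$ gives
$$u(X-t^*)+W^*(t^*-t)-\tfrac\gamma2(W^*)^2\le u_\gamma(X-t)\le u(X-t).$$
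This proves the bounds on $R_\gamma$ and the integrability of $u_\gamma(X-t)$. The function $h_\gamma\le u_\gamma$ is nondecreasing and equals $u_\gamma$ on a left half-line, so $h_\gamma(X-t)$ is integrable too.

(b) Let $\bar W=\min\{W_\gamma,K\}=h_\gamma'(X-t_\gamma)$. Since $(w-K)^+\le w^2/(4K)$, we have $\mathbb E(W_\gamma-\bar W)\le\epsilon/4$. The difference $W-\bar W$ has constant sign, so
$$\mathbb E|W-\bar W|=|\mu-\mathbb E\bar W|\le|\mu-1|+\epsilon/4 .$$
This gives the first bound. If $W\le\bar W$, then $\mathbb EW^2\le S^2$. Otherwise $W^2\le\bar W^2+2K(W-\bar W)$, whose mean is at most $S^2+2K(\mu-1+\epsilon/4)$.

(c) Put $t_f=t_\gamma+q(\theta)$. For all $\theta'$ and $t$, convexity and $W_\gamma\ge0$ give
$$u_\gamma(f(\theta',\xi)-t)\ge u_\gamma(f(\theta,\xi)-t_f)+W_\gamma\big(\langle\nabla f(\theta,\xi),\theta'-\theta\rangle-t+t_f\big).$$
Add $t$, take expectations and minimize over $t$. This gives the subgradient inequality at every $\theta$, and hence convexity. Letting $\gamma\to0$ shows that $R+q$ is convex. ∎

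## B Threshold and Subspace Estimation

### B.1 Proof of Lemma 2

The function $\mu$ is continuous and nonincreasing, and $1-\epsilon/4\le\mu(t_\gamma)\le1$.

Fix $x>0$ such that $\mu$ exceeds $1+x$ somewhere, and choose a deterministic $t_x$ with $\mu(t_x)=1+x$. If $\mu(\hat t)>1+x$, then $\hat t<t_x$, so $\hat\mu(t_x)\le1$. An average of $N$ i.i.d. nonnegative variables $W$ falls $x$ below its mean with probability at most $\exp(-Nx^2/(2\mathbb EW^2))$ (Maurer 2003). By Lemma 1(b),
$$\mathbb P(\mu(\hat t)>1+x)\le\exp\big(-x^2/(3\epsilon^2+4\epsilon x)\big).$$

For the second claim, take $x\ge\epsilon$ and argue in the same way with $\mu(t_x)=1-x$. Chebyshev's inequality gives $\mathbb P(\mu(\hat t)<1-x)\le3\epsilon^2/(2x^2)$. Integrating the two tails proves the lemma. ∎

### B.2 Proof of Lemma 3

Let $Q_j$ project onto the orthogonal complement of the first $j$ copies. Put $\Sigma_j=Q_j\Sigma Q_j$ and $y=Q_jx_{j+1}$. For an integer $a\ge1$, Jensen's inequality in an eigenbasis of $\Sigma_{j+1}$ gives
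$$\operatorname{tr}\Sigma_{j+1}^a\le\operatorname{tr}(Q_{j+1}\Sigma_j^a)\le\operatorname{tr}\Sigma_j^a-y^\top\Sigma_j^ay,$$
where the last step uses $\|y\|\le1$.

Given the first $j$ copies, $\mathbb Eyy^\top=\Sigma_j$. So $T_a(j)=\mathbb E\operatorname{tr}\Sigma_j^a$ satisfies $T_a(j+1)\le T_a(j)-T_{a+1}(j)$. Each $T_a$ is therefore nonincreasing, and summing gives $T_{a+1}(j+\lceil m\rceil)\le T_a(j)/m$.

Starting from $T_1(0)\le1$, we get $T_{a+1}(k)\le m^{-a}$ for $a=\lceil\log m\rceil$. Thus $\mathbb E\|\Sigma_k\|\le m^{-a/(a+1)}\le3/m$, and $\mathbb E\rho\le2\epsilon$. The last claim is the Cauchy–Schwarz inequality. ∎

## C OCE Optimization

### C.1 Proof of Lemma 4

Use Lemmas 1 and 2 with $\eta$ in place of $\epsilon$. Put $N=\lceil S^2/\eta^2\rceil$, $\gamma=r/K$, $h=h_\gamma$ and $\mu(\theta,t)=\mathbb Eh'(f(\theta,\xi)-t)$.

At the center $\theta_c$ of $\mathbb B$, use $N$ samples to find $t_0$ at which the empirical version of $\mu$ equals $1$. Then $\mu_0=\mu(\theta_c,t_0)$ satisfies $\mathbb E|\mu_0-1|\le C\eta$. Condition on $t_0$, and let $I=[t_0-2r,t_0+2r]$. Since $f$ is $2$-Lipschitz on $\mathbb B$, each $\theta\in\mathbb B$ has some $t(\theta)\in I$ with $\mu(\theta,t(\theta))=\mu_0$. Let $\theta^\star$ minimize $R+q$ on $\mathbb B$, and put $z^\star=(\theta^\star,t^\star)$ with $t^\star=t(\theta^\star)$.

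Run $N$ steps of projected stochastic gradient descent on $G(\theta,t)=t+\mathbb Eh(f(\theta,\xi)-t)$ over $\mathbb B\times I$, from $(\theta_c,t_0)$ and with step $\gamma/10$. At an iterate $z$, write $y=f(\theta,\xi)-t$ and $w=h'(y)$, and define $y^\star,w^\star$ likewise at $z^\star$. The stochastic gradient is $g=(w\nabla f,1-w)$. Since $f$ is convex and $h$ is convex and $1/\gamma$-smooth,
$$\langle g,z-z^\star\rangle\ge[t+h(y)]-[t^\star+h(y^\star)]+\tfrac\gamma2(w-w^\star)^2 .$$
Also $\|g\|^2\le1+10(w-w^\star)^2+10(w^\star)^2$. The terms in $(w-w^\star)^2$ cancel in the usual telescoping bound. By Lemma 1(b), the average iterate $\bar z=(\bar\theta,\bar t)$ satisfies
$$\mathbb EG(\bar z)-G(z^\star)\le\frac{25r^2}{\gamma N}+\frac\gamma2\big(1+\mathbb E(w^\star)^2\big)\le Cr\big(\eta+|\mu_0-1|\big).$$

Now let $\bar R(\theta)=\min_t\{\mu_0t+\mathbb Eh(f(\theta,\xi)-t)\}$. The minimum is attained at $t(\theta)$, so
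$$\bar R(\bar\theta)-\bar R(\theta^\star)\le G(\bar z)-G(z^\star)+4r|\mu_0-1| .$$
As in Lemma 1(c), $\bar R$ has the subgradient $\mathbb E[h'(f-t(\theta))\nabla f]$. By Lemma 1(b), this is within $2|\mu_0-1|+\eta$ of a subgradient of $R_\gamma+q$. Integrating along segments, $\bar R-R_\gamma-q$ varies by at most $2r(2|\mu_0-1|+\eta)$ on $\mathbb B$. Finally, $0\le R-R_\gamma\le\eta r/2$. Combine these bounds and average over $t_0$. ∎

### C.2 Proof of Theorem 5

The sample count is immediate from the definitions of $k$ and $n$. We first analyze Step 3 with $h=h_\gamma$ in place of $h_0$, where $0<\gamma\le r/K$. All bounds will be uniform in $\gamma$.

Condition on Step 1. Let $P$ project onto $V$, let $x=\nabla F(0,\xi)$, and let $\rho$ be as in Lemma 3. The function $f(\cdot,\xi)$ is convex and $2L$-smooth. For $\|\theta\|\le3r$, condition (1) gives
$$\|\nabla f(\theta,\xi)-x\|\le6Lr\le\min\{\nu^{-1/2},\epsilon\},\qquad\|\nabla f\|\le2,\qquad|f(\theta,\xi)-f(0,\xi)|\le6r. \tag{3}$$

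Write $B(\theta)=\psi(\|\theta\|)$ and $B_0(t)=\psi((t-t_0)/4)$. Then $\nabla^2B\succeq(\epsilon/r)I$. Moreover, $\|\nabla B\|\le4\epsilon$ for $\|\theta\|\le2r$, and $|B_0'|\le\epsilon$ for $|t-t_0|\le8r$.

For $z=(\theta,t)$, put $W_z=h'(f(\theta,\xi)-t)$ and $\mu(z)=\mathbb E_\xi W_z$. Define
$$\kappa_+=(\mu(0,t_0)-1)^+,\qquad\kappa_-=(1-\mu(0,t_0-r))^+ .$$
By optimality of $t_0$, some subgradients of $h_0$ at the points $F(0,\xi_j')-t_0$ have average $1$. By (2) and $\gamma K\le r$, the empirical version of $\mu(0,\cdot)$ is at most $1$ at $t_0$ and at least $1$ at $t_0-r$. So Lemmas 2 and 3 give
$$\mathbb E[\kappa_++\kappa_-+\rho]\le C\epsilon, \tag{4}$$
where the expectation is over Step 1.

**Part I: adding one sample.** Let $\xi_0$ be an additional independent sample, and let $c_i(z)=f(\theta,\xi_i)-t$. For $\tau\in[0,1]$, define
$$\Phi_\tau(z)=t+B(\theta)+B_0(t)+\frac1n\sum_{i=1}^nh(c_i(z))+\frac\tau nh(c_0(z)).$$
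Derivatives in $z$ are taken within $V\times\mathbb R$. Let $z_\tau(b)$ minimize $\Phi_\tau-\langle b,\cdot\rangle$. Write $\mathbb E_\tau$ for expectation over $b,\xi_0,\dots,\xi_n$ with $z=z_\tau(b)$. Put
$$w=h'(c_0(z)),\qquad\delta_+=\mathbb E_0(\mu(z)-1)^+ .$$
We claim that every measurable $\Psi(z,\xi_0)$ with $|\Psi|\le1+w$ satisfies
$$|\mathbb E_1\Psi-\mathbb E_0\Psi|\le\epsilon+\delta_+/2. \tag{5}$$

Fix the samples. The function $\Phi_\tau$ is strongly convex, blows up at the boundary of its domain, and has a locally Lipschitz gradient. So $\nabla\Phi_\tau$ is a locally bi-Lipschitz bijection onto $V\times\mathbb R$, with Lipschitz inverse $z_\tau$. Hence $z_\tau(b)$ has density
$$\pi_\tau(z)=\varphi(\nabla\Phi_\tau(z))\det H,\qquad H=\nabla^2\Phi_\tau(z),$$
where $\varphi$ is the density of $b$. The chain rules below hold almost everywhere, because $z_\tau$ and its inverse preserve null sets and $\partial_tc_0=-1$.

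Differentiating in $\tau$, with $b=\nabla\Phi_\tau(z)$, gives $\partial_\tau\log\pi_\tau=\Lambda-wA$, where
$$\Lambda=\frac{h''(c_0)}n\nabla c_0^\top H^{-1}\nabla c_0\ge0,\qquad A=\frac1n\Big[\frac{\langle b,\nabla c_0\rangle}{s^2}-\operatorname{tr}(H^{-1}\nabla^2c_0)\Big].$$

The term $\Lambda$ carries the curvature of the utility, and we remove it by Gaussian integration by parts. For $j\in\{0,1,2\}$, consider the bounded Lipschitz field $U(b)=\frac{w^{j+1}}{(j+1)n}\nabla c_0$, evaluated at $z_\tau(b)$. Since the Jacobian of $z_\tau$ is $H^{-1}$,
$$\operatorname{div}U=w^j\Lambda+\frac{w^{j+1}}{(j+1)n}\operatorname{tr}(H^{-1}\nabla^2c_0).$$
The identity $\mathbb E\operatorname{div}U=\mathbb E\langle b,U\rangle/s^2$ now reads $\mathbb E_\tau[w^j\Lambda]=\mathbb E_\tau[w^{j+1}A]/(j+1)$. As $\Lambda\ge0$, we conclude that
$$\mathbb E\int w^j|\partial_\tau\pi_\tau|\,dz\le2\,\mathbb E_\tau[w^{j+1}|A|]. \tag{6}$$

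Next we bound $A$. Since $H\succeq\operatorname{diag}((\epsilon/r)I,B_0'')$, we have
$$0\le\operatorname{tr}(H^{-1}\nabla^2c_0)\le2L\nu r/\epsilon\le1/s .$$
By (3), $\nabla c_0$ is within $\nu^{-1/2}$ of the vector $a=(P\nabla F(0,\xi_0),-1)$. This vector has norm at most $\sqrt2$ and does not depend on $b$. Thus
$$|A|\le\frac Y{ns},\qquad Y=1+\frac{|\langle b,a\rangle|}s+\frac{\|b\|}{s\sqrt\nu}.$$
Given $\xi_0$, the variable $Y$ is a $3$-Lipschitz function of the standard Gaussian $b/s$, with mean at most $4$. Gaussian concentration gives $\mathbb P(Y>4+3y)\le e^{-y^2/2}$, so $\mathbb E(Y-Y_0)^+\le3/m$.

Let $\omega(\tau)=\mathbb E_\tau w^2+S^2$. Using $w\le K$, $K^2=mS^2$ and $w\le1+w^2$, we get
$$\mathbb E_\tau[w^2Y]\le Y_0\,\omega(\tau),\qquad\mathbb E_\tau[w^3Y]\le KY_0\,\omega(\tau),\qquad\mathbb E_\tau[wY]\le2Y_0\,\omega(\tau).$$
The choice of $n$ ensures $Y_0/(ns)\le1/(48K)$. Integrating (6) over $\tau$ with $j=2$ gives $\sup\omega\le\omega(0)+\frac1{24}\sup\omega$, so $\sup\omega\le2\omega(0)$. Integrating it with $j=0$ and $j=1$ then gives
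$$|\mathbb E_1\Psi-\mathbb E_0\Psi|\le\frac{6\sup\omega}{48K}\le\frac{\omega(0)}{4K}.$$
At $\tau=0$, the point $z$ is independent of $\xi_0$. So Lemma 1(b) gives $\omega(0)\le\frac52S^2+2K\delta_+$, which proves (5).

**Part II: the weights have mean close to one.** Put $w_i=h'(c_i(z))$. The point $z_1(b)$ is symmetric in $\xi_0,\dots,\xi_n$ and satisfies
$$\frac1n\sum_{i=0}^nw_i=1+B_0'(t)-b_t,\qquad\frac1n\sum_{i=0}^nw_iP\nabla f(\theta,\xi_i)=b_\theta-\nabla B(\theta). \tag{7}$$

Take $\Psi=(w-1)\mathbf 1\{\mu(z)>1,\ t\le t_0+8r\}$. Under $\mathbb E_1$, exchangeability lets us replace $w$ by the average of $w_0,\dots,w_n$. So (7) gives $\mathbb E_1\Psi\le\epsilon+\mathbb E|b_t|\le2\epsilon$. Under $\mathbb E_0$, independence lets us replace $w$ by $\mu(z)$. If $t>t_0+8r$, then $\mu(z)\le\mu(0,t_0)$ by (3). Therefore (5) yields $\delta_+\le3\epsilon+\delta_+/2+\kappa_+$, that is,
$$\delta_+\le6\epsilon+2\kappa_+ .$$
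The right side of (5) is thus at most $4\epsilon+\kappa_+$.

Now take $\Psi=(1-w)\mathbf 1\{\mu(z)<1,\ t\ge t_0-8r\}$. The same argument gives $\mathbb E_1\Psi\le\frac1{n+1}+2\epsilon\le3\epsilon$. If $t<t_0-8r$, then $\mu(z)\ge\mu(0,t_0-r)$. Altogether,
$$\mathbb E_0|\mu(z)-1|\le13\epsilon+3\kappa_++\kappa_-. \tag{8}$$

**Part III: stationarity within the subspace.** Define
$$e(z)=P\,\mathbb E_\xi[W_z\nabla f(\theta,\xi)]+\nabla B(\theta),\qquad v(z)=\frac{e(z)}{\|e(z)\|\,(2+\|\nabla B(\theta)\|)},$$
with $v=0$ when $e=0$. The function $\Psi=\langle v,w\nabla f(\theta,\xi_0)+\nabla B\rangle$ satisfies $|\Psi|\le1+w$. By exchangeability and (7),
$$\mathbb E_1\Psi=\mathbb E_1\Big\langle v,\frac{nb_\theta+\nabla B}{n+1}\Big\rangle\le2\epsilon .$$
Hence (5) gives
$$\mathbb E_0\frac{\|e\|}{2+\|\nabla B\|}=\mathbb E_0\Psi\le6\epsilon+\kappa_+. \tag{9}$$

**Part IV: stationarity in the whole space.** Let $\tilde R_\gamma=R_\gamma+\frac L2\|\cdot\|^2$. By Lemma 1(c), $\tilde g=\mathbb E_\xi[W_\gamma\nabla f(\theta,\xi)]$ belongs to $\partial\tilde R_\gamma(\theta)$. We have
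$$\tilde g+\nabla B-e=P\,\mathbb E_\xi[(W_\gamma-W_z)\nabla f]+P^\perp\mathbb E_\xi[W_\gamma\nabla f].$$
By Lemma 1(b), Lemma 3 and (3), this vector has norm at most
$$\zeta=2|\mu(z)-1|+\rho+2\epsilon .$$

We use $\theta^\circ$ to bound $\nabla B$. Suppose $\|\theta\|\ge2r$, so that $\|\theta-\theta^\circ\|\ge r$. The convex function $R+\frac L2\|\cdot\|^2$ has a subgradient of norm at most $\epsilon_0+Lr$ at $\theta^\circ$, and $0\le R-R_\gamma\le\epsilon r/2$. Hence
$$\langle\tilde g,\theta-\theta^\circ\rangle\ge\tilde R_\gamma(\theta)-\tilde R_\gamma(\theta^\circ)\ge-(\epsilon_0+\epsilon)\|\theta-\theta^\circ\| .$$
Since $\nabla B$ is a positive multiple of $\theta$,
$$\langle\nabla B,\theta-\theta^\circ\rangle\ge\|\nabla B\|(\|\theta\|-r)\ge\tfrac13\|\nabla B\|\,\|\theta-\theta^\circ\| .$$
Adding these inequalities gives $\|\nabla B\|\le3(\|e\|+\zeta+\epsilon_0+\epsilon)$. Including the case $\|\theta\|<2r$, we always have
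$$\|\nabla B\|\le3\|e\|+\zeta',\qquad\zeta'=3\zeta+3\epsilon_0+4\epsilon .$$

The vector $g=\tilde g-L\theta=\mathbb E_\xi[W_\gamma\nabla F]$ belongs to $\partial R_\gamma(\theta)$ and satisfies $\|g\|\le\min\{1,4\|e\|+2\zeta'\}$. If $\zeta'\le1$, then $\|e\|/(2+\|\nabla B\|)\ge\min\{1,\|e\|\}/6$. So in all cases
$$\|g\|\le\frac{24\|e\|}{2+\|\nabla B\|}+2\zeta' .$$
By (4), (8) and (9), the right side has total expectation at most $6\epsilon_0+C\epsilon$.

**Part V: removing the smoothing.** Let $\gamma\to0$ along a sequence. We have $0\le h_0-h_\gamma\le\gamma K^2/2$, so by strong convexity the smoothed minimizers converge to the minimizer in Step 3. Since $R_\gamma\to R$ uniformly, every limit point of the bounded vectors $g$ lies in $\partial R(\hat\theta)$. Thus $\operatorname{st}(\hat\theta)\le\liminf\|g\|$, and Fatou's lemma completes the proof. ∎

## D Convergence Rates: Proof of Theorem 6

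We obtain $\operatorname{st}(\hat\theta)\le C\epsilon$ with probability at least $2/3$. Dividing $\epsilon$ by $C$ then gives the theorem. Each call to Lemma 4 uses fresh samples, and we may assume $C_0\ge1$.

### D.1 Convex case

We treat a slightly more general situation, which is needed below. Let $F+q$ be convex in $\theta$, and let $R+q$ have a minimizer within distance $D$ of a point $y_0$. Assume $\|\nabla q\|\le4\epsilon$ on $\mathbb B(y_0,2D)$. The convex case is $q=0$ and $y_0=\theta_0$.

Put $r_j=2^{-j}D$, and let $J\ge1$ be the least index for which $r_J$ satisfies (1). Put $\delta=\epsilon/(J+1)$ and
$$q_j=q+\sum_{i=0}^j\frac{\delta}{2r_i}\|\cdot-y_i\|^2,\qquad p_j=\arg\min(R+q_j).$$
For $j<J$, obtain $y_{j+1}$ by applying Lemma 4 to $q_j$ on $\mathbb B(y_j,r_j)$, with $\eta=\delta/(72C_0J)$. This ball lies in $\mathbb B(y_i,2r_i)$ for all $i\le j$. So $\|\nabla q_j\|\le6\epsilon\le1$ on it, and the lemma applies.

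Adding a positive multiple of $\|\cdot-y\|^2$ to a function does not move its minimizer farther from $y$. Hence $\|p_0-y_0\|\le r_0$ and $\|p_{j+1}-y_{j+1}\|\le\|p_j-y_{j+1}\|$. If $\|p_j-y_j\|\le r_j$, then $(\delta/r_j)$-strong convexity and Markov's inequality give, conditionally on the past,
$$\mathbb P(\|y_{j+1}-p_j\|>r_j/2)\le8C_0\eta/\delta=1/(9J).$$

So $\|p_J-y_J\|\le r_J$ with probability at least $8/9$. On this event, $\operatorname{st}(p_J)\le\|\nabla q_J(p_J)\|\le6\epsilon$. Run OCE-Tilt with center $y_J$ and radius $r_J$. By Theorem 5 and Markov's inequality, $\operatorname{st}(\hat\theta)\le C\epsilon$ except with a further probability $1/9$.

The calls to Lemma 4 use at most $CmJ^5$ samples, and $J\le C\log(m+LD/\epsilon)$.

### D.2 Non-convex case

Put $D=\epsilon/L$, $T=1+\lceil36L\Delta/\epsilon^2\rceil$ and $\eta=\epsilon/(36C_0)$. For $j<T$, obtain $\theta_{j+1}$ by applying Lemma 4 to $q=L\|\cdot-\theta_j\|^2$ on $\mathbb B(\theta_j,D)$.

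Let $p_j$ be the exact minimizer of $R+q$ on this ball. Since $R+q$ is $L$-strongly convex,
$$\mathbb ER(\theta_{j+1})\le\mathbb E(R+q)(p_j)+C_0\eta D\le\mathbb ER(\theta_j)-\tfrac L2\mathbb E\|p_j-\theta_j\|^2+C_0\eta D .$$
Sum over $j$. For an index $j$ drawn uniformly from $\{0,\dots,T-1\}$,
$$\mathbb P(\|p_j-\theta_j\|=D)\le\frac{2L\Delta}{T\epsilon^2}+\frac{2C_0\eta}\epsilon\le\frac19 .$$

Outside this event, $p_j$ is interior to the ball and is therefore a global minimizer of $R+q$. Section D.1 then applies with $y_0=\theta_j$ and $LD/\epsilon=1$. The total failure probability is at most $1/3$, and the additional cost is at most $CmT$ samples. ∎

## E Extensions and Lower Bounds

### E.1 Proof of Theorem 7

Take $M=S=1$. Each sample function $\ell(c(\cdot,\xi),\xi)$ is $1$-Lipschitz and becomes convex after adding $\frac L2\|\cdot\|^2$. The conclusion of Lemma 4 therefore holds for the projected stochastic subgradient method. So Appendix D applies once the conclusion of Theorem 5 is established.

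Let $\mathbf J$ be the Jacobian of $c(\cdot,\xi)$ at $0$. Let $x$ be a row of $\mathbf J$, chosen with probability proportional to its squared norm and rescaled to length $\|\mathbf J\|_F$. Set $x=0$ if $\mathbf J=0$. Then $\|x\|\le1$ and $\Sigma=\mathbb E\,\mathbf J^\top\mathbf J$. Let $V$ be spanned by $k$ copies of $x$. By Cauchy–Schwarz, $\|P^\perp\mathbb E[\mathbf J^\top y]\|\le\rho$ for every random vector $y$ with $\|y\|\le1$.

Put $f=\ell(c(\theta,\xi),\xi)+\frac L2\|\theta\|^2$. With $s$ and $n$ as before, return the minimizer over $V$ of
$$\frac1n\sum_{i=1}^nf(\theta,\xi_i)+B(\theta)-\langle b,\theta\rangle,\qquad b\sim\mathcal N(0,s^2I_V).$$

For the analysis, replace $\ell$ by its Moreau envelope with parameter $\gamma\le\epsilon r$. This lowers $R$ by at most $\gamma/2$. On the domain of $B$, the gradient $\nabla f$ is within $6Lr$ of $\mathbf J^\top y$ for some $\|y\|\le1$. As in Part I, with derivatives taken in $V$,
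$$\partial_\tau\log\pi_\tau=\frac1n\operatorname{tr}\big(H^{-1}\nabla^2f(\theta,\xi_0)\big)-\frac{\langle b,\nabla f(\theta,\xi_0)\rangle}{ns^2}.$$
The trace term is nonnegative. By Gaussian integration by parts, it has the same mean as the term subtracted from it. Also
$$\mathbb E|\langle b,\nabla f\rangle|\le\mathbb E\|\mathbf Jb\|+6Lr\,\mathbb E\|b\|\le2s .$$
Hence $\|\pi_1-\pi_0\|_{L^1}\le4/(ns)\le\epsilon$.

This bound replaces (5) for test functions bounded by $1$, and Part II is not needed. Parts III–V now apply with all weights equal to $1$ and $\zeta=\rho+\epsilon$. ∎

### E.2 Proof of Proposition 2

(a) Let $\xi\in\{-1,0,1\}$ satisfy $\mathbb P(\xi\ne0)=\alpha$ and $\mathbb E[\xi\mid\xi\ne0]=\pm4\epsilon$. Let $F=|\xi|+\frac12\xi\theta+\frac12\sqrt{1+\theta^2}$. For $|\theta|<2$,
$$R(\theta)=1\pm2\epsilon\theta+\tfrac12\sqrt{1+\theta^2}.$$
So the minimizer lies in $[-1,1]$, and $R'(0)=\pm2\epsilon$. By convexity, the sign of any $\epsilon$-stationary point identifies the distribution. The two distributions have Kullback–Leibler divergence $O(\alpha\epsilon^2)$, and Pinsker's inequality gives the claim.

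(b) For $p\in[\frac15,\frac3{10}]$, let $F$ equal $\theta$, $1-\theta$ and $-1-\theta$ with probabilities $\frac12$, $p$ and $\frac12-p$. The risk is the root $t$ of $\mathbb E\,l(F-t)=0$, and it is convex in $\theta$. It equals $\theta$ at
$$\theta_p=\frac{3p-1/2}{2p+1}\in\Big[\frac1{14},\frac14\Big].$$
Solving the linear equation on each side of $\theta_p$ gives the left and right slopes
$$-\frac p{1+p}\le-\frac16\qquad\text{and}\qquad\frac{1/2-p}{3/2+p}\ge\frac19 .$$
So $\theta_p$ is the only point with $\operatorname{st}<1/9$.

There are countably many finite sample sequences. Given each one, the law of the output does not depend on $p$ and has countably many atoms. Since $p\mapsto\theta_p$ is injective, $\mathbb P(\hat\theta=\theta_p)=0$ for all but countably many $p$. ∎
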